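# Ruling Out a Tie: A Maximum Principle for Best Arm Identification under Uniform Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask whether an algorithm for best arm identification that is safe when the two best arms are tied must be safe on every instance. We consider $K$ Bernoulli arms and arbitrary stopping rules that return an empirically best arm. Under uniform sampling, the answer is yes for every rule that ignores the labels of the arms. Its mistake probability on any instance is at most the geometric mean of its mistake probabilities on two explicit tied instances. No monotonicity is needed, and the proof rests on a reversed Alexandrov–Fenchel inequality for a restricted permanent. If the rule may use the labels, its worst-case mistake probability can exceed the worst case over ties by a factor whose exact order is $K^{\kappa}$, where $\kappa=\log 2/(1+\log 2)\approx 0.409$. Under adaptive sampling, the exact order is $K$. We also show that replacing the answer of a $\delta$-PAC uniform sampling algorithm with the empirically best arm costs a factor of $\Theta(K^\kappa)$ in the worst case.**

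## I. Introduction

In fixed confidence Best Arm Identification (BAI), an algorithm samples $K$ arms, stops, and names an arm. It is $\delta$-PAC if it names a wrong arm with probability at most $\delta$ on every instance. Gupta, Gadhia, Kalyanakrishnan and Karamchandani [1] study this problem under *uniform sampling*, where every round yields one reward from each arm. They give two asymptotically optimal stopping rules for Bernoulli bandits, called PPR-JD and U-CNF.

Their derivation of PPR-JD contains a shortcut [1, Lemma 4]. With two arms, a confidence set that has left the line $p_1=p_2$ has also left the whole region in which the empirical leader is inferior. Thus the rule only has to exclude a tie. They also remark that returning the empirically best arm is "arguably optimal", and identify an algorithm with its stopping rule. These two steps suggest a question about *all* stopping rules. **If a rule is safe whenever there is a tie for first place, is it safe to return the empirical leader when the rule stops?**

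The question decides whether a rule can be calibrated on tied instances alone. It also decides whether a sequential test of the hypothesis "there is no unique best arm" is already an identification algorithm.

Standard $\delta$-PAC proofs do not address it. They treat a particular statistic and take a union bound over the wrong arms [2], [3]; de Heide [4] relates this step to multiple testing. In ranking and selection, worst-case instances are called least favourable configurations [5]. They are usually located through monotonicity of the procedure, and the natural guess can be wrong [6].

The closest results we know concern *rank verification* at a fixed sample size. Gutmann and Maymin [7] show that a tie between two populations is the worst case for the test that thresholds the gap between winner and runner-up. Hung and Fithian [8] prove the validity of the corresponding test in exponential families, and Sood [9] treats correlated Gaussian data. Each of these results is about one specific test. Work on directional errors likewise asks, for specific stepwise procedures, whether rejecting an equality licenses a claim about its sign [10]. Finally, the optimality of the empirical leader is classical for procedures that treat the populations symmetrically [11].

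### A. Our Contribution

We compare an algorithm's worst-case mistake probability with its worst case over tied instances. Table I gives the largest possible ratio, which we call the *inflation factor*. An algorithm is *symmetric* if it ignores the labels of the arms.

**TABLE I.** Inflation factor for algorithms that return an empirically best arm.

| Sampling | Symmetric algorithms | All algorithms |
|---|---|---|
| Uniform | exactly $1$ | between $K^\kappa/9$ and $(2K)^\kappa$ |
| Adaptive | between $(K-1)/8$ and $K$ | between $(K-1)/8$ and $K$ |

Our main result is the first entry. It holds for every $K$ and every symmetric stopping rule, including rules that are randomised, non-monotone, or dependent on the whole history. The other entries show that both symmetry and uniform sampling are needed. To our knowledge, none of the entries was previously known for $K\ge3$.

Section III gives the lower bounds and Section IV the matching upper bounds. Section V determines the cost of returning the empirically best arm. Proofs appear in the appendices.

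## II. Problem Statement

An instance is a vector $\nu\in[0,1]^K$ of Bernoulli means, with $K\ge2$. All rewards are independent. An algorithm may be randomised and need not stop. If it stops, it has pulled each arm at least once, and it returns an arm $\hat a\in[K]$. We call the algorithm

- *uniform* if it pulls every arm once per round and stops only at the end of a round;
- *empirical* if $\hat a$ always has the highest empirical mean, with ties resolved in any manner;
- *symmetric* if relabelling the arms relabels its behaviour in the same way.

For each arm $a$, define

$$e_a(\nu):=\mathbb P_\nu(\text{stop and }\hat a\ne a),$$

$$C_a:=\Big\{\nu:\nu_a\ge\max_{b\ne a}\nu_b\Big\},\qquad T_a:=\Big\{\nu:\nu_a=\max_{b\neq a}\nu_b\Big\}.$$

Instances in $\bigcup_aT_a$ are *tied*. For an algorithm $\mathcal A$, put

$$\operatorname{err}(\mathcal A):=\max_a\sup_{\nu\in C_a}e_a(\nu),\qquad \operatorname{tie}(\mathcal A):=\max_a\sup_{\nu\in T_a}e_a(\nu).$$

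Thus on a tied instance one of the best arms is marked as correct, as is customary in ranking and selection.

The function $e_a$ is an increasing limit of polynomials, so it is lower semicontinuous. Its supremum over $C_a$ is therefore unchanged if we keep only those $\nu\in(0,1)^K$ whose unique best arm is $a$. In particular, $\mathcal A$ is $\delta$-PAC if and only if $\operatorname{err}(\mathcal A)\le\delta$.

The *inflation factor* of a class of algorithms is the least $R$ such that $\operatorname{err}(\mathcal A)\le R\cdot\operatorname{tie}(\mathcal A)$ throughout the class.

### A. Notation

Logarithms are natural, and $\kappa:=\log2/(1+\log2)$. As in [1], $d(x,y)$ is the Bernoulli relative entropy and

$$D^*(x,y):=d\Big(x,\frac{x+y}2\Big)+d\Big(y,\frac{x+y}2\Big).$$

A *transcript* $x$ is a finite record of pulls and rewards. If arm $a$ has $s_a$ successes in $n_a$ pulls, we write $\hat\mu_a=s_a/n_a$ and

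$$L_\nu(x):=\prod_{a}\nu_a^{s_a}(1-\nu_a)^{n_a-s_a}.$$

Under uniform sampling, every $n_a$ equals the number of rounds $n$. The probability of stopping with transcript $x$ and returning $a$ has the form $w_a(x)L_\nu(x)$, where $w_a(x)\ge0$ does not depend on $\nu$.

For a permutation $\sigma$ of $[K]$, let $x^\sigma$ be the transcript in which arm $a$ takes the role that arm $\sigma(a)$ has in $x$. Symmetry means that $w_a(x^\sigma)=w_{\sigma(a)}(x)$ for all $a,x,\sigma$.

For an instance with $\mu_1\ge\mu_2\ge\dots\ge\mu_K$, we define the two tied instances

$$\mu^+:=(\mu_1,\mu_1,\mu_3,\dots,\mu_K),\qquad \mu^-:=(\mu_2,\mu_2,\mu_3,\dots,\mu_K).$$

## III. Lower Bounds on the Inflation Factor

With two arms and uniform sampling there is no inflation. By the calculation in [1, Lemma 4], replacing both means by their average cannot reduce the likelihood of a transcript in which the inferior arm is empirically best.

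This conclusion fails with three arms. Consider the algorithm that stops only at round 3, and only if the success counts are $(2,2,1)$ or $(2,1,2)$. It returns whichever of arms 2 and 3 has two successes. With $\nu_2=(1+u)/2$ and $\nu_3=(1+v)/2$, its stopping probability is proportional to

$$\nu_1^2(1-\nu_1)\,(1-u^2)(1-v^2)(1-uv).$$

The unique maximiser is $\nu=(2/3,1/2,1/2)$, which is not tied, and there every stop is a mistake. The tied instances form a compact set, so $\operatorname{err}>\operatorname{tie}$.

A similar construction gives polynomial growth in $K$. For integers $n>t\ge1$ and $j\ge2$, let $H_j$ be the event that after $n$ rounds

$$s_1=s_j=n,\qquad s_k=n-t\quad\text{for all }k\notin\{1,j\}.$$

Let $H:=\bigcup_{j\ge2}H_j$.

*Proposition 1 (A Misleading Event):* For every $K\ge6$ there are $n$ and $t$ with the following property. If $p=1-t/n$ and $\mu=(1,p,\dots,p)$, then

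$$\mathbb P_\nu(H)\le 9K^{-\kappa}\,\mathbb P_\mu(H)$$

for every instance $\nu$ in which arm 1 is not the unique best arm.

The proof is in Appendix A. Informally, a tie can explain $H$ in two ways. It can raise one arm $j$ to mean 1, which makes $H_j$ about $e^t$ times likelier but excludes the other $K-2$ events. Alternatively, it can move arm 1 and one other arm to their midpoint, at a cost of about $2^{-t}$. Balancing $e^t/K$ against $2^{-t}$ gives $K^{-\kappa}$.

*Theorem 2 (Lower Bounds):* Let $K\ge2$.

1. The inflation factor of uniform empirical algorithms is at least $K^\kappa/9$.
2. The inflation factor of symmetric empirical algorithms, with adaptive sampling allowed, is at least $(K-1)/8$.

We prove Theorem 2 in Appendix B. The examples are artificial, and their stopping probabilities are exponentially small in $K$. They serve to show that the guarantees of the next section cannot be improved in order.

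## IV. δ-PAC Guarantees from Tied Instances

### A. Symmetric Rules under Uniform Sampling

*Theorem 3 (Maximum Principle):* Let $\mathcal A$ be uniform, empirical and symmetric. For every $\mu\in(0,1)^K$ with $\mu_1\ge\dots\ge\mu_K$,

$$e_1(\mu)\le\sqrt{e_1(\mu^+)\,e_1(\mu^-)}.\tag{1}$$

Consequently, $\operatorname{err}(\mathcal A)=\operatorname{tie}(\mathcal A)$.

For a monotone rule such as U-CNF, a coupling already gives $e_1(\mu)\le e_1(\mu^-)$. Theorem 3 needs no such structure. For example, it covers a committee that sees the data with the arms' identities masked, and stops by any criterion it likes.

Symmetry can always be enforced by permuting the labels uniformly at random before the first round. We call the resulting algorithm the *shuffled* version.

*Corollary 4 (Shuffling):* If $\mathcal A$ is uniform and empirical, and $\operatorname{tie}(\mathcal A)\le\delta$, then its shuffled version is $\delta$-PAC.

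*Corollary 5 (Testing for a Tie Suffices):* Suppose a symmetric stopping rule for uniform sampling stops with probability at most $\alpha$ on every tied instance. Then returning a uniformly random empirically best arm is $(1-1/K)\alpha$-PAC, and this constant is sharp. Conversely, every $\delta$-PAC algorithm stops with probability at most $2\delta$ on every tied instance.

The factor $1-1/K$ also appears in [8], for the fixed-sample test studied there. The results above follow from an inequality for sums over permutations.

*Lemma 6 (Reversed Alexandrov–Fenchel Inequality):* Let $r_3,\dots,r_K:[K]\to[0,\infty)$ be non-decreasing. For $y,z\in\mathbb R^K$, define

$$B(y,z):=\sum_{\sigma:\,\sigma(1)\ne1}y_{\sigma(1)}\,z_{\sigma(2)}\prod_{a=3}^Kr_a(\sigma(a)).$$

If $\ell_1\ge\dots\ge\ell_K\ge0$ and $\mathbf 1=(1,\dots,1)$, then

$$B(\ell,\mathbf 1)^2\le B(\ell,\ell)\,B(\mathbf 1,\mathbf 1).$$

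Without the restriction $\sigma(1)\ne1$, the form $B$ is a permanent, and the Alexandrov–Fenchel inequality for permanents [12] gives the *opposite* inequality. The restriction says that the best arm does not receive the best data. Hence it is the mistake event that reverses the direction.

Lemma 6 is proved in Appendix C. Theorem 3 and its corollaries are proved in Appendix D.

*Remark 7 (No region of ties can be skipped):* Let $\nu^0$ be a rational tied instance, and let $n\nu^0$ be integral. Consider the rule that stops only at round $n$, and only if $\hat\mu$ is a permutation of $\nu^0$. The resulting symmetric empirical algorithm has $\operatorname{err}\ge\frac12(n+1)^{-K}$. By Hoeffding's inequality, it stops with probability at most $K!\,e^{-2n\eta^2}$ on any instance at sup-norm distance at least $\eta$ from all permutations of $\nu^0$. So no neighbourhood of these permutations can be left out of the calibration.

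*Remark 8 (Other models):* Suppose $n$ rounds have density $\exp(\sum_a\theta_as_a-n\psi(\theta))$ with respect to a permutation-invariant measure. Appendix D shows that (1) holds in the parameter $\theta$ whenever $\psi(\theta^+)+\psi(\theta^-)\le2\psi(\theta)$. This condition holds with equality for independent arms from any one-parameter exponential family. It also holds for $\psi(\theta)=\log\sum_ae^{\theta_a}$, by the AM–GM inequality. The latter is the model of PAC mode estimation [13].

### B. Arbitrary Rules under Uniform Sampling

Without symmetry, we state the bound for general events so that it can be reused in Section V.

*Theorem 9 (Upper Bound for Uniform Sampling):* Consider any uniform algorithm. Let $G$ be an event determined by its final transcript and by randomness independent of the rewards. Suppose that on $G$ the algorithm stops with $s_j\ge s_1$ for some $j\ne1$. Then

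$$\sup_{\nu\in C_1}\mathbb P_\nu(G)\le(2K)^\kappa\sup_{\nu\in T_1}\mathbb P_\nu(G).$$

In particular, the inflation factor of uniform empirical algorithms is at most $(2K)^\kappa$.

The proof, in Appendix E, examines an instance $\mu$ that maximises the probability of $G$. If $\mu$ is not tied, the gradient vanishes there, which fixes the expected success counts given $G$. This lets us compare $\mu$ with both kinds of tie described after Proposition 1. The two comparisons involve $D^*(\mu_1,\mu_2)$ and $d(\mu_1,\mu_2)$ respectively. The exponent $\kappa$ arises because the supremum of $D^*/d$ is $\log2$.

### C. Adaptive Sampling

*Theorem 10 (Upper Bound for Adaptive Sampling):* Every empirical algorithm satisfies $\operatorname{err}(\mathcal A)\le K\cdot\operatorname{tie}(\mathcal A)$.

This is also proved in Appendix E. By Theorem 2, the order $K$ is attained by symmetric algorithms. Hence shuffling, which removes all inflation under uniform sampling, does not improve the order under adaptive sampling.

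## V. Returning the Empirically Best Arm

We now return to the identification of an algorithm with its stopping rule. Given a uniform algorithm $\mathcal A$, not necessarily empirical, let $\mathcal A'$ stop at the same time and return a uniformly random empirically best arm. For symmetric $\mathcal A$, the classical argument [11] shows that this change cannot increase the mistake probability. For general $\mathcal A$, it can.

*Corollary 11 (Cost of the Empirical Recommendation):* If $\mathcal A$ is uniform and $\delta$-PAC, then

$$\operatorname{err}(\mathcal A')\le\big(1+(2K)^\kappa\big)\,\delta.$$

Conversely, for each $K\ge6$ and all sufficiently small $\delta$, there is a uniform $\delta$-PAC algorithm $\mathcal A$ with

$$\operatorname{err}(\mathcal A')\ge K^\kappa\delta/36.$$

These algorithms can be chosen to have asymptotically optimal round complexity as $\delta\to0$.

The proof is in Appendix F. There we also check that the effect is not an artefact of tie-breaking: it persists, up to a factor $O(\log K)$, when the empirical leader is unique.

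## VI. Conclusion

Under uniform sampling, a symmetric algorithm that returns the empirical leader is $\delta$-PAC exactly when its mistake probability is at most $\delta$ on tied instances. The shortcut behind PPR-JD therefore extends to every number of arms and every symmetric stopping rule. Dropping symmetry costs a factor of order $K^{\kappa}$, and dropping uniform sampling costs a factor of order $K$.

We have not determined the leading constants in these two orders. It also remains open whether symmetric rules for selecting the best $k$ arms obey a maximum principle with an absolute constant.

## Appendix A: Proof of Proposition 1

*Proof:* Take $t=\lfloor(1-\kappa)\log K\rfloor$. Then $t\ge1$ for $K\ge6$. Since $(1-\kappa)\log2=\kappa$,

$$e^t\le K^{1-\kappa},\qquad 2^{-t}\le2K^{-\kappa}.\tag{2}$$

For $n>t$ and $p=1-t/n$, define

$$h(v):=(v/p)^n\le p^{-n},\qquad g(v):=\frac{v^{n-t}(1-v)^t}{p^{n-t}(1-p)^t}=e^{-nd(p,v)}\le1.$$

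The events $H_j$ are disjoint and equally likely under $\mu$. Therefore

$$(K-1)\frac{\mathbb P_\nu(H)}{\mathbb P_\mu(H)}=\sum_{j\ge2}\nu_1^n\,h(\nu_j)\prod_{k\notin\{1,j\}}g(\nu_k).\tag{3}$$

By hypothesis, some $i\ne1$ has $\nu_i\ge\nu_1$. The term $j=i$ in (3) is at most $p^{-n}$.

Every other term contains the factor $\nu_1^ng(\nu_i)$. The function $v\mapsto d(1,v)+d(p,v)$ is minimised at $m=(1+p)/2$. Its minimum is

$$D^*(1,p)=(1-p)\log2+p\log p-2m\log m\ \ge\ (1-p)\log2,$$

where the inequality uses convexity of $v\log v$. Hence

$$\nu_1^ng(\nu_i)\le\nu_i^ng(\nu_i)\le e^{-nD^*(1,p)}\le2^{-t}.\tag{4}$$

It remains to bound

$$S:=\sum_{j\notin\{1,i\}}h(\nu_j)\prod_{k\notin\{1,i,j\}}g(\nu_k).$$

Call an index $j\notin\{1,i\}$ *high* if $h(\nu_j)>e$. The indices that are not high contribute at most $eK$ to $S$. A high index has $\nu_j>pe^{1/n}>p+p/n$. Also, for $v\geq p$,

$$d(p,v)=\int_p^v\frac{u-p}{u(1-u)}\,du\ge\frac{(v-p)^2}{2(1-p)}.$$

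So a high index has $g(\nu_j)\le e^{-1/b}$, where $b:=2t/p^2\ge1$. If there are $r\ge1$ high indices, together they contribute at most

$$p^{-n}\,r\,e^{-(r-1)/b}\le b\,p^{-n},$$

because $e^{(r-1)/b}\ge1+(r-1)/b\ge r/b$. Thus $S\le eK+2tp^{-n-2}$.

Using $2t\le2^t$, we find that (3) is at most

$$p^{-n}+2^{-t}S\le p^{-n}+p^{-n-2}+eK2^{-t}.$$

This bound does not depend on $\nu$. As $n\to\infty$, it tends to $2e^t+eK2^{-t}$, which is at most $(2+2e)K^{1-\kappa}$ by (2). Since $2+2e<7.5$, we can fix $n$ so that (3) is at most $7.5K^{1-\kappa}$. Dividing by $K-1\ge5K/6$ proves the claim. ∎

## Appendix B: Proof of Theorem 2

*Proof of part 1:* For $K<6$ the bound is below 1 and holds trivially. For $K\ge6$, stop at round $n$ if $H$ occurs, and return $j$ on $H_j$. Otherwise never stop. This algorithm is uniform and empirical, and $\operatorname{err}\ge e_1(\mu)=\mathbb P_\mu(H)>0$. Arm 1 is not the unique best arm of any tied instance, so Proposition 1 gives $\operatorname{tie}\le9K^{-\kappa}\mathbb P_\mu(H)$. ∎

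*Proof of part 2:* Pull each arm twice. Suppose exactly two arms have two successes and all other arms have exactly one. Then choose one of the two uniformly at random and pull it $M$ more times. If all these pulls succeed, stop and return the other of the two. In every other case, never stop.

This algorithm is symmetric and empirical. Its stopping probability is the following sum over ordered pairs:

$$P_M(\nu)=\frac12\sum_{a\ne b}\nu_a^{M+2}\,\nu_b^2\prod_{k\notin\{a,b\}}2\nu_k(1-\nu_k).$$

At $\mu=(1,\frac12,\dots,\frac12)$, all terms with $a=1$ are mistakes. Hence $\operatorname{err}\ge(K-1)2^{-K-1}$ for every $M$.

Now fix a tied $\nu$ and let $M\to\infty$. If $\max_a\nu_a<1$, then $P_M(\nu)\to0$. Otherwise at least two arms have mean 1, so at most two terms are non-zero, and $P_M(\nu)\le2^{2-K}$.

For $\eta>0$, the sets $\{\nu\text{ tied}:P_M(\nu)\ge2^{2-K}+\eta\}$ are compact and decreasing in $M$, and their intersection is empty. One of them is therefore empty. For that $M$ we have $\operatorname{tie}\le2^{2-K}+\eta$. Letting $\eta\to0$ gives the ratio $(K-1)/8$. ∎

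## Appendix C: Proof of Lemma 6

We first pass from monotone rows to 0/1 staircase rows, that is, to a Ferrers board. A reduction of this kind is familiar from work on monotone column permanents [14].

*Proof:* **Reduction to staircases.** Each $r_a$ is a non-negative combination of the functions $i\mapsto\mathbb 1\{i\ge c\}$, for $c\in[K]$. Since $B$ is linear in each $r_a$, it is a non-negative combination of forms in which every $r_a$ is such an indicator. By the Cauchy–Schwarz inequality, the bound

$$B(\ell,\mathbf 1)\le\sqrt{B(\ell,\ell)B(\mathbf 1,\mathbf 1)}$$

is preserved under non-negative combinations. We may therefore assume $r_a(i)=\mathbb 1\{i\ge c_a\}$ for $a\ge3$. Put $c_1=c_2=1$.

Regard $\sigma(a)$ as the position of arm $a$, and call $\sigma$ *admissible* if $\sigma(a)\ge c_a$ for all $a$. If no permutation is admissible, then $B=0$. Otherwise, let $\sigma$ be a uniformly random admissible permutation, and set $U=\sigma(1)$ and $V=\sigma(2)$. We must show

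$$\mathbb E[\ell_U\mathbb 1\{U\ne1\}]^2\le\mathbb E[\ell_U\ell_V\mathbb 1\{U\ne1\}]\;\mathbb P(U\ne1).\tag{5}$$

**The law of $U$.** Fill the positions $1,\dots,K$ in order. Position $m$ can take any unplaced arm with $c_a\le m$. The $m-1$ arms already placed all satisfy $c_a\le m$. So the number of choices is

$$q_m:=|\{a:c_a\le m\}|-(m-1),$$

whatever the earlier choices were. Uniform choices at each step therefore generate $\sigma$. We have $q_m\ge1$, $q_1\ge2$, and

$$q_{m+1}\ge q_m-1.\tag{6}$$

Arm 1 is eligible at every step until it is placed. Hence $\mathbb P(U\neq1)>0$, and for $k\in[K]$,

$$\mathbb P(U>k\mid U\ne1)=\prod_{m=2}^k\Big(1-\frac1{q_m}\Big).\tag{7}$$

**The law of $V$ given $U$.** Fix $i$ with $\mathbb P(U=i)>0$. Given $U=i$, the other arms are placed by filling the remaining $K-1$ positions in order, again with uniform choices. A position $m<i$ has $q_m-1$ choices, and a position $m>i$ has $q_m$ choices. Thus the $m$-th *step* has $q'_m$ choices, where

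$$q'_m=\begin{cases}q_m-1,&m<i,\\ q_{m+1},&m\ge i.\end{cases}$$

Each $q'_m$ is positive because $\mathbb P(U=i)>0$, and $q'_m\le q_{m+1}$ by (6).

The first $k-1$ steps fill positions that are at most $k$. So $V>k$ requires that arm 2, which is always eligible, be passed over in each of them. Using (7),

$$\mathbb P(V>k\mid U=i)\le\prod_{m=1}^{k-1}\Big(1-\frac1{q'_m}\Big)\le\mathbb P(U>k\mid U\ne1).$$

This holds for every $k$, and $\ell$ is non-increasing. Therefore

$$\mathbb E[\ell_V\mid U=i]\ge\mathbb E[\ell_U\mid U\ne1].$$

Multiplying by $\ell_i\,\mathbb P(U=i)$ and summing over $i\ne1$ gives (5). ∎

## Appendix D: Proofs of Theorem 3 and Its Corollaries

*Proof of Theorem 3:* For each $\sigma$, the map $x\mapsto x^\sigma$ is a bijection of transcripts. Averaging over $\sigma$ and using symmetry,

$$e_1(\nu)=\frac1{K!}\sum_\sigma\sum_x\sum_{b\ne1}w_b(x^\sigma)L_\nu(x^\sigma)=\frac1{K!}\sum_x\sum_cw_c(x)\sum_{\sigma:\,\sigma(1)\ne c}L_\nu(x^\sigma).$$

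Fix a transcript $x$ with $n$ rounds. Let $z_1\ge\dots\ge z_K$ be its sorted success counts, and put $f_p(s)=p^s(1-p)^{n-s}$. If $w_c(x)>0$, then $s_c=z_1$, since the algorithm is empirical. The innermost sum then equals

$$E_x(\nu):=\sum_{\sigma:\,\sigma(1)\ne1}\ \prod_{a=1}^Kf_{\nu_a}(z_{\sigma(a)}).$$

With $W(x):=\sum_cw_c(x)/K!$, we obtain

$$e_1(\nu)=\sum_xW(x)\,E_x(\nu).\tag{8}$$

Now set

$$\ell_i=\frac{f_{\mu_1}(z_i)}{f_{\mu_2}(z_i)},\qquad r_a(i)=\frac{f_{\mu_a}(z_i)}{f_{\mu_2}(z_i)}\quad(a\ge3),\qquad Z=\prod_{i=1}^Kf_{\mu_2}(z_i).$$

The ratio $f_p(s)/f_q(s)$ is non-decreasing in $s$ when $p\ge q$. So $\ell$ is non-increasing in $i$, and each $r_a$ is non-decreasing in $i$. Moreover,

$$E_x(\mu)=Z\,B(\ell,\mathbf 1),\qquad E_x(\mu^+)=Z\,B(\ell,\ell),\qquad E_x(\mu^-)=Z\,B(\mathbf 1,\mathbf 1).\tag{9}$$

Lemma 6 gives $E_x(\mu)\le\sqrt{E_x(\mu^+)E_x(\mu^-)}$. Substituting in (8) and applying the Cauchy–Schwarz inequality proves (1).

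Since $\mu^\pm\in T_1$, it follows that $e_1(\mu)\le\operatorname{tie}(\mathcal A)$. Relabelling and lower semicontinuity give $\operatorname{err}(\mathcal A)\le\operatorname{tie}(\mathcal A)$. The reverse inequality holds by definition. ∎

*Proof of Remark 8:* Replace sums over transcripts by integrals against the invariant measure. Take

$$\ell_i=e^{(\theta_1-\theta_2)z_i},\qquad r_a(i)=e^{(\theta_a-\theta_2)z_i},\qquad Z=e^{\theta_2\sum_iz_i}.$$

The three identities in (9) acquire the factors $e^{-n\psi(\theta)}$, $e^{-n\psi(\theta^+)}$ and $e^{-n\psi(\theta^-)}$. By the stated condition, the first is at most the geometric mean of the other two. The rest of the proof of (1) is unchanged. ∎

*Proof of Corollary 4:* The shuffled algorithm is uniform, empirical and symmetric. Its mistake probability on a tied instance is an average of mistake probabilities of $\mathcal A$ on relabelled tied instances, so it is at most $\delta$. Apply Theorem 3. ∎

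*Proof of Corollary 5:* The stopping probability is given by (8) with the restriction $\sigma(1)\ne1$ removed from $E_x$. Let $\nu\in T_1$. Exchanging positions $1$ and $i$ maps $\{\sigma:\sigma(1)=i\}$ bijectively onto $\{\sigma:\sigma(1)=1\}$. It does not decrease the product, because

$$f_{\nu_1}(z_1)f_{\nu_b}(z_i)\ge f_{\nu_1}(z_i)f_{\nu_b}(z_1)\quad\text{for all }b.$$

Hence the permutations with $\sigma(1)=1$ carry at least a fraction $1/K$ of the unrestricted sum. So $e_1(\nu)\le(1-1/K)\alpha$, and Theorem 3 gives the guarantee.

For sharpness, stop after the first round with probability $\alpha$, and otherwise never. When all means are equal, $e_1=(1-1/K)\alpha$.

For the converse, let $a\ne b$ be two best arms of a tied instance $\nu$. Then $\mathbb P_\nu(\text{stop})\le e_a(\nu)+e_b(\nu)\le2\delta$. ∎

## Appendix E: Proofs of Theorems 9 and 10

Let $\mu\in(0,1)^K$ satisfy $\mu_1>\mu_2\ge\dots\ge\mu_K$. For $j\ge2$, let $\mu^{(j)}\in T_1$ be obtained by raising $\mu_j$ to $\mu_1$, and define

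$$\phi_j(y):=d(y,\mu_j)-d(y,\mu_1).$$

This function is affine and increasing. For an arm with $n$ pulls and empirical mean $y$, the likelihood ratio of mean $\mu_1$ to mean $\mu_j$ is $e^{n\phi_j(y)}$.

*Lemma 12:* If $\phi_2(y)>0$ and $y'\ge y$, then $\phi_j(y')\ge\phi_2(y)$ for all $j\ge2$.

*Proof:* Since $\phi_2(\mu_2)<0$, we have $y>\mu_2\ge\mu_j$. Hence $d(y,\mu_j)\ge d(y,\mu_2)$, and $\phi_j(y')\ge\phi_j(y)\ge\phi_2(y)$. ∎

The next lemma is a comparison of $f$-divergences of a standard kind [15]. We include a proof.

*Lemma 13:* For $x,y\in(0,1)$, we have $D^*(x,y)\le(\log2)\,d(x,y)$.

*Proof:* Define

$$\chi(u)=(\log2)(u\log u-u+1)-u\log u+(1+u)\log\frac{1+u}2.$$

Then

$$(\log2)\,d(x,y)-D^*(x,y)=y\,\chi\Big(\frac xy\Big)+(1-y)\,\chi\Big(\frac{1-x}{1-y}\Big),$$

so it suffices to show $\chi\ge0$. We have $\chi(0)=\chi(1)=\chi'(1)=0$ and $u\chi''(u)=\log2-\frac1{1+u}$. Let $u_0=1/\log2-1\in(0,1)$. On $[u_0,\infty)$, the function $\chi$ is convex with minimum $\chi(1)=0$. On $[0,u_0]$, it is concave and non-negative at both endpoints. ∎

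*Proof of Theorem 9:* **Reduction to an interior maximum.** We can write $\mathbb P_\nu(G)=\sum_xc_xL_\nu(x)$, where $c_x\ge0$ does not depend on $\nu$. Every transcript with $c_x>0$ has $s_j\ge s_1$ for some $j\ne1$.

Keep finitely many terms of this sum, and multiply by $\prod_k(\nu_k(1-\nu_k))^\epsilon$ for some $\epsilon>0$. The resulting functions are at most $\mathbb P_\nu(G)$ everywhere. They converge to it on $(0,1)^K$ as terms are added and $\epsilon\to0$. By lower semicontinuity of $\mathbb P_\nu(G)$, it suffices to prove the bound for each of them.

The multiplication replaces each $s_k$ by $s_k+\epsilon$ and $n$ by $n+2\epsilon$. We may thus work with a non-zero finite sum

$$F(\nu)=\sum_xc_xL_\nu(x),$$

in which each term has real exponents $0<s_k<n$, and $s_j\ge s_1$ for some $j\ne1$. This $F$ is continuous, positive inside the cube, and zero on its boundary.

Let $\mu$ maximise $F$ over $C_1$, and put

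$$\rho:=F(\mu)\big/\max_{T_1}F.$$

We must show $\rho\le(2K)^\kappa$, so assume $\rho>1$. Then $\mu\in(0,1)^K$ and $\mu\notin T_1$, which implies $\nabla F(\mu)=0$. Relabel arms $2,\dots,K$ so that $\mu_1>\mu_2\ge\dots\ge\mu_K$.

Let $\mathbb E_Q$ denote expectation under $Q(x)=c_xL_\mu(x)/F(\mu)$, and let $\bar n=\mathbb E_Q[n]$. The condition $\nabla F(\mu)=0$ reads

$$\mathbb E_Q[s_k]=\bar n\,\mu_k\quad\text{for all }k.\tag{10}$$

Note also that $F(\nu)/F(\mu)=\mathbb E_Q[L_\nu/L_\mu]$ for every $\nu$.

**Comparison with the midpoint tie.** Let $\nu\in T_1$ be obtained by replacing $\mu_1$ and $\mu_2$ with their average. By Jensen's inequality and (10),

$$\frac1\rho\ge\frac{F(\nu)}{F(\mu)}\ge\exp\Big(\mathbb E_Q\log\frac{L_\nu}{L_\mu}\Big)=e^{-\bar nD^*(\mu_1,\mu_2)}.\tag{11}$$

**Comparison with the raised ties.** Put $Y(x)=\exp(n\phi_2(s_1/n))$. If $Y(x)>1$, choose $j\ne1$ with $s_j\ge s_1$. Arms 1 and $j$ share the same $n$, so Lemma 12 gives

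$$\frac{L_{\mu^{(j)}}(x)}{L_\mu(x)}=e^{n\phi_j(s_j/n)}\ge Y(x).$$

In every case, therefore, $\sum_{j\ge2}L_{\mu^{(j)}}/L_\mu\ge Y-1$.

The quantity $\log Y$ is linear in $(s_1,n)$. By (10), its mean under $Q$ is $\bar n\phi_2(\mu_1)=\bar n\,d(\mu_1,\mu_2)$. Jensen's inequality now gives

$$\frac{K-1}\rho\ge\sum_{j\ge2}\frac{F(\mu^{(j)})}{F(\mu)}\ge\mathbb E_Q[Y]-1\ge e^{\bar n\,d(\mu_1,\mu_2)}-1.\tag{12}$$

**Combining the comparisons.** By (11), Lemma 13 and (12),

$$\rho^{1/\log2}\le e^{\bar n\,d(\mu_1,\mu_2)}\le1+\frac{K-1}\rho.$$

Since $\rho>1$, this implies $\rho\le K$. Multiplying the display by $\rho$ gives $\rho^{1/\kappa}\le\rho+K-1\le2K$, as required.

For the last assertion of the theorem, take $G=\{\text{stop and }\hat a\ne1\}$, and repeat with each arm in the role of arm 1. ∎

*Proof of Theorem 10:* By relabelling and lower semicontinuity, it suffices to bound $e_1(\mu)$ for $\mu$ as at the start of this appendix. Consider a transcript $x$ on which some $j\ne1$ may be returned, so that $\hat\mu_j\ge\hat\mu_1$.

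If $\phi_2(\hat\mu_1)\le0$, then $L_\mu(x)\le L_{\mu^-}(x)$. Otherwise Lemma 12 gives $\phi_j(\hat\mu_j)>0$, so $L_\mu(x)\le L_{\mu^{(j)}}(x)$. Neither comparison needs equal numbers of pulls. Summing over transcripts with the weights $w_j(x)$, $j\neq1$,

$$e_1(\mu)\le e_1(\mu^-)+\sum_{j\ge2}e_1(\mu^{(j)})\le K\cdot\operatorname{tie}(\mathcal A).\qquad∎$$

## Appendix F: Proof of Corollary 11

*Proof:* For the upper bound, relabel so that arm 1 is best. Let $G$ be the event that $\mathcal A$ returns arm 1 and $\mathcal A'$ does not. On $G$, some $j\ne1$ has $s_j\ge s_1$.

Each $\nu\in T_1$ has a second best arm $b\ne1$ with $\nu_b=\nu_1$, and $\mathcal A$ does not return $b$ on $G$. So $\mathbb P_\nu(G)\le\operatorname{err}(\mathcal A)\le\delta$. By Theorem 9, $\mathbb P_\nu(G)\le(2K)^\kappa\delta$ throughout $C_1$. If $\mathcal A'$ errs, then either $\mathcal A$ errs or $G$ occurs. This proves the upper bound.

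For the lower bound, take $n$, $H$ and $\mu$ from Proposition 1. Let $\delta$ be small enough that

$$\pi:=\frac{K^\kappa\delta}{18\,\mathbb P_\mu(H)}\le1.$$

The algorithm $\mathcal A$ first plays $n$ rounds. If $H$ occurs, then with probability $\pi$ it stops and returns arm 1. If it has not stopped, it runs U-CNF with mistake probability $\delta/2$ on fresh samples.

The early stop is a mistake only when arm 1 is not best. By Proposition 1, it then has probability at most $9K^{-\kappa}\pi\,\mathbb P_\mu(H)=\delta/2$. So $\mathcal A$ is $\delta$-PAC. Its expected number of rounds exceeds that of U-CNF at level $\delta/2$ by at most $n$, which does not depend on $\delta$. It therefore inherits the asymptotic optimality of U-CNF [1, Corollaries 2 and 7].

On an early stop, $\mathcal A'$ returns an arm other than 1 with probability $1/2$. Its mistake probability at $\mu$ is thus at least $\pi\,\mathbb P_\mu(H)/2=K^\kappa\delta/36$. ∎

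To make the empirical leader unique, take $K$ large enough that $t\ge2$. Replace $s_1=n$ by $s_1=n-1$ in $H_j$, and take $\mu_1=1-1/n$. In (3), the factor $\nu_1^n$ becomes $e^{-nd(\mu_1,\nu_1)}\le1$.

For $\nu_i\ge\nu_1$, we have $d(\mu_1,\nu_1)+d(p,\nu_i)\ge D^*(\mu_1,p)$ [1, Appendix B]. So the bound $2^{-t}$ in (4) is replaced by $e^{-nD^*(\mu_1,p)}$, whose limit as $n\to\infty$ is

$$\frac{(t+1)^{t+1}}{2^{t+1}\,t^t}\le\frac{e(t+1)}2\,2^{-t}.$$

The rest of Appendix A is unchanged. Since $t\le\log K$, the lower bounds in part 1 of Theorem 2 and in Corollary 11 lose only a factor $O(\log K)$.
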